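# Lower Bounds for Deterministic Auxiliary-Problem Methods When Pseudomonotonicity Holds Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rehman et al. treat equilibrium problems that are pseudomonotone on the feasible set $C$ by solving one convex program over $C$ per iteration. We ask what stronger subproblems could gain. We let a deterministic method know the bifunction completely. It accesses $C$ by solving, in each round, finitely many continuous convex equilibrium problems over $C$ that are pseudomonotone, or merely quasimonotone, on the whole space. A Lipschitz variational inequality that is pseudomonotone on the whole space then takes one round. We show that, in infinite or sufficiently high dimension, $L$-Lipschitz variational inequalities that are pseudomonotone only on a set $C$ of radius $R$ have worst-case gap $\Omega(LR^2/(\sqrt N\ln N))$ after $N$ rounds. Popov's subgradient extragradient method with a constant stepsize is within a logarithmic factor of this bound. For operators that are monotone on $C$, the optimal dual gap has order $LR^2/N$, and it has order $LR^2/N^2$ if they are also affine.

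**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; lower bound; Lusternik–Schnirelmann theorem; variational inequality problems

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$ vanish on the diagonal of $C\times C$. The *equilibrium problem* [1,2] is:

$$\text{find } p^*\in C \text{ such that } f(p^*,y)\ge0\quad\forall\,y\in C.\tag{1}$$

For $f_G(u,v)=\langle G(u),v-u\rangle$, this is the variational inequality for the operator $G$.

Korpelevich's extragradient method [3] uses two operator values and two projections per iteration. Popov [4] saved one value, and Censor, Gibali and Reich [5] moved one projection to a half-space. Malitsky and Semenov [6] combined the two savings. In the versions for Problem (1), projections become convex programs [7–9]. Rehman et al. [10] added inertia and a variable stepsize to the method of Liu and Kong [9], which solves one program over $C$ and one over a half-space per iteration.

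Two features of [10] suggest our question. First, a subproblem over $C$ can be much stronger than a projection: Examples 1, 2 and 4 of that paper are each equivalent to a *single* convex program over $C$. Second, its hypotheses have different domains. Convexity and the Lipschitz-type condition are imposed on $\mathbb E$, but monotonicity or pseudomonotonicity only on $C$. Can such a problem be reduced to a few subproblems over $C$ that have these properties everywhere?

The usual rates are $O(N^{-1})$ for monotone operators [11] and $O(N^{-1/2})$ for pseudomonotone ones [12]. The lower bounds of [13,14], their recent counterparts for primal and higher-order methods [15,16], and the parallel bound of [17] count queries to an unknown operator or objective. They say nothing once it is known. Accesses to $C$ are counted in [18] for linear minimization and in [19] for projection. The problem there is convex minimization, which is a single subproblem in our setting. We know of no earlier lower bound for methods that may solve arbitrary monotone variational inequalities over $C$ while knowing the operator.

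In this study, a deterministic method knows $f$. In each round it may solve a batch of continuous convex equilibrium problems over $C$ that are quasimonotone on $\mathbb E$ (Definition 2). Table 1 lists our bounds for $L$-Lipschitz operators on $\mathbb E$ and sets inside a ball of radius $R$. The lower bounds require infinite dimension, or dimension at least $4(N+1)(mN+2)$ for batches of size $m$.

**Table 1.** Worst-case error after $N\ge2$ rounds, divided by $LR^2$.

| Class of $G$ | Error | Lower bound | Upper bound |
|---|---|---|---|
| Pseudomonotone on $\mathbb E$ | gap | $0$ | $0$ |
| Affine, monotone on $C$ | dual gap | $\frac1{320(N+1)^2}$ | $\frac2{N^2}$ |
| Monotone on $C$ | dual gap | $\frac1{15(N+2)}$ | $\frac2{N-1}$ |
| Pseudomonotone on $C$ | gap | $\frac1{48\sqrt{N+1}\ln(N+1)}$ | $\frac{33}{\sqrt{N-1}}$ |
| Pseudomonotone with respect to solutions | gap | $\frac1{88\sqrt{N+1}}$ | $\frac{33}{\sqrt{N-1}}$ |

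The last three upper bounds hold for the method of [9] with a constant stepsize. Thus, on the two classes considered in [10], inertia, stepsize rules, parallelism and these stronger subproblems together gain at most a constant factor and a logarithmic factor, respectively.

The lower bounds are our contribution. We use the resisting oracle of Nemirovsky and Yudin [13], Nesterov's tridiagonal quadratic [20], and the idea of a chain that reveals one coordinate at a time [20,21]. The new ingredients are a reflection argument that resists every globally quasimonotone subproblem, and an embedding of a chain into one known operator. The upper bounds follow standard arguments from [9,11,12,22] and are proved for completeness.

Section 2 defines the model. Section 3 constructs the feasible set, and Section 4 derives the lower bounds. Section 5 gives the upper bounds.

## 2. Preliminaries

We write $EP(f,C)$ for the solution set of Problem (1) and $B_R$ for the closed ball of radius $R$ about the origin. The metric projection is $P_C$, and $\partial_2f(u,v)$ is the subdifferential of $f(u,\cdot)$ at $v$.

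**Definition 1.** *Let $D\subset\mathbb E$. A bifunction $f$ is*

(i) *monotone on $D$ if $f(u,v)+f(v,u)\le0$ for all $u,v\in D$;*

(ii) *pseudomonotone on $D$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for all $u,v\in D$;*

(iii) *quasimonotone on $D$ if $f(u,v)>0$ implies $f(v,u)\le0$ for all $u,v\in D$;*

(iv) *pseudomonotone with respect to solutions if $f(v,p^*)\le0$ for all $v\in C$ and $p^*\in EP(f,C)$.*

We have (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (ii) on $C$ implies (iv). An operator $G$ has one of these properties when $f_G$ does. The *gap* and the *dual gap* of $u\in C$ are

$$\operatorname{Gap}(u)=\sup_{y\in C}\,(-f(u,y)),\qquad \operatorname{Gap}^*(u)=\sup_{y\in C}f(y,u).$$

Both are set to $+\infty$ outside $C$. Corollary 1 covers infeasible points.

The following are the hypotheses of [10], with $c_1=c_2=L/2$ and a bounded feasible set.

**Assumption 1.** *We have $C\subset B_R$, $EP(f,C)\ne\emptyset$, and:*

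$f_1$. *$f(v,v)=0$ for $v\in C$, and $f$ is pseudomonotone on $C$;*

$f_2$. *$f(u,w)\le f(u,v)+f(v,w)+\frac L2\|u-v\|^2+\frac L2\|v-w\|^2$ for all $u,v,w\in\mathbb E$;*

$f_3$. *$f(\cdot,v)$ is sequentially weakly upper semicontinuous on $C$ for every $v\in C$;*

$f_4$. *$f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$ for every $u\in\mathbb E$.*

**Definition 2.** *A bifunction $g:\mathbb E\times\mathbb E\to\mathbb R$ is* admissible *if it is continuous, convex in its second argument, zero on the diagonal, and quasimonotone on $\mathbb E$. An* answer *to $g$ on a convex set $D$ is a pair $(v,\xi)$ with*

$$v\in D,\qquad \xi\in\partial_2g(v,v),\qquad\langle\xi,y-v\rangle\ge0\quad\forall\,y\in D.\tag{2}$$

*An* $N$-round method *is a deterministic procedure that knows $f,L,R,N$, but not $C$. In each round it submits finitely many admissible bifunctions, chosen using the earlier answers. For each, it receives an answer on $C$ if one exists. After $N$ rounds it outputs a point $\hat u\in\mathbb E$. Its guarantees must hold for every valid choice of answers.*

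Condition (2) gives $v\in EP(g,D)$, together with a half-space containing $D$. Admissible subproblems include:

- minimizing any continuous convex $\phi:\mathbb E\to\mathbb R$, through $g(u,v)=\phi(v)-\phi(u)$;
- the variational inequality for any continuous operator that is pseudomonotone on $\mathbb E$;
- in particular, an exact proximal point step for an $L$-Lipschitz operator with stepsize at most $1/L$.

Computations that do not involve $C$, such as programs over known half-spaces, are free.

**Lemma 1.** *An admissible $g$ has an answer on every nonempty compact convex set $D$.*

**Proof.** Ky Fan's inequality [2] gives $v\in D$ with $g(v,y)\ge0$ for all $y\in D$. Thus $v$ minimizes the continuous convex function $g(v,\cdot)$ over $D$, and (2) is the optimality condition. □

**Lemma 2** (Lusternik–Schnirelmann; [23], Theorem 2.1.1)**.** *If $r$ open sets cover the unit sphere of $\mathbb R^r$, then one of them contains two antipodal points.*

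**Lemma 3** (Kirszbraun–Valentine [24])**.** *An $L$-Lipschitz map from a subset of $\mathbb E$ into $\mathbb E$ has an $L$-Lipschitz extension to $\mathbb E$.*

If $G$ is $L$-Lipschitz on $\mathbb E$ and $C$ is compact, then $f_G$ satisfies $f_2$–$f_4$, and Ky Fan's inequality gives a solution. For our examples, only the monotonicity property therefore needs checking.

**Assumption 2.** *Either $\mathbb E$ is infinite-dimensional, or methods submit at most $m$ bifunctions per round and $\dim\mathbb E\ge4(N+1)(mN+2)$.*

## 3. A Hidden Feasible Set and Its Analysis

Let $N\ge1$, let Assumption 2 hold, and fix $M$ with $N<M\le2N+1$. Choose mutually orthogonal closed subspaces $X_0,Y_0,\dots,X_M,Y_M$. Their dimension is infinite in the first case of Assumption 2 and equals $mN+2$ in the second. A *frame* is a choice of unit vectors $a_k\in X_k$ and $b_k\in Y_k$ for $0\le k\le M$.

For $s=(s_1,\dots,s_M)$ we always use the conventions

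$$s_0=1,\qquad s_{M+1}=0,\qquad s^{[n]}=(s_1,\dots,s_n,0,\dots,0).$$

Let $K\subset[0,\infty)^M$ be nonempty, compact and convex, and suppose that $s^{[n]}\in K$ for all $s\in K$ and $1\le n\le M$. Put $K_n=\{s\in K:s=s^{[n]}\}$. Each frame defines a feasible set

$$C=\Psi(K),\qquad\Psi(s)=\sum_{k=0}^M\big[(s_k+s_{k+1})a_k+s_kb_k\big].\tag{3}$$

This set is compact and convex. Since $(s_k+s_{k+1})^2\le2s_k^2+2s_{k+1}^2$,

$$\|\Psi(s)\|^2\le3+5\|s\|^2.\tag{4}$$

The restriction of $\Psi$ to $K_n$ involves only frame vectors of index at most $n$. Suppose that $1\le n\le N$ and that $a_0,\dots,a_{n-1},b_0,\dots,b_n$ are fixed. Write $\Psi_a$ for this restriction when $a_n=a$. We call a unit vector $a\in X_n$ *safe* for $g$ if $g$ has an answer $(v,\xi)$ on $\Psi_a(K_n)$ with $\langle\xi,a\rangle\ge0$.

**Lemma 4.** *Let $g$ be admissible. For every unit vector $a\in X_n$, at least one of $a$ and $-a$ is safe.*

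**Proof.** Suppose that neither is safe. By Lemma 1 there are answers $(v^\pm,\xi^\pm)$ on $\Psi_{\pm a}(K_n)$, say with $v^\pm=\Psi_{\pm a}(s^\pm)$. They must satisfy $\langle\xi^\pm,\pm a\rangle<0$.

For $t\in K_n$ we have $\Psi_{-a}(t)=\Psi_a(t)-2t_na$. Hence (2) gives

$$\langle\xi^+,\Psi_{-a}(t)-v^+\rangle\ge-2t_n\langle\xi^+,a\rangle\ge0,\tag{5}$$

and the last inequality is strict when $t_n>0$.

If $s_n^+=0$, then $v^+\in\Psi_{-a}(K_n)$, and (5) shows that $(v^+,\xi^+)$ is an answer on that set. Since $\langle\xi^+,-a\rangle>0$, the vector $-a$ would be safe. Therefore $s_n^+>0$, and by symmetry $s_n^->0$.

Taking $t=s^-$ in (5), we obtain

$$g(v^+,v^-)\ge\langle\xi^+,v^--v^+\rangle>0.$$

By symmetry $g(v^-,v^+)>0$. This contradicts quasimonotonicity on $\mathbb E$. □

**Lemma 5.** *Let $g_1,\dots,g_r$ be admissible, and let $W\subset X_n$ be an $r$-dimensional subspace. Some unit vector of $W$ is safe for all of $g_1,\dots,g_r$.*

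**Proof.** We first show that the safe vectors for an admissible $g$ form a closed set. Let safe vectors $a^j$ converge to $a$, with corresponding answers $(v^j,\xi^j)$ and $v^j=\Psi_{a^j}(s^j)$. Along a subsequence, $s^j\to s\in K_n$ and $v^j\to v=\Psi_a(s)$.

By continuity of $g$ at $(v,v)$, there is $\delta>0$ such that, for large $j$,

$$\langle\xi^j,h\rangle\le g(v^j,v^j+h)\le1\quad\text{whenever }\|h\|\le\delta.$$

So $\{\xi^j\}$ is bounded, and we may assume $\xi^j\rightharpoonup\xi$. For $y\in\mathbb E$ and $t\in K_n$, the inequalities

$$g(v^j,y)\ge\langle\xi^j,y-v^j\rangle,\qquad\langle\xi^j,\Psi_{a^j}(t)-v^j\rangle\ge0,\qquad\langle\xi^j,a^j\rangle\ge0$$

pass to the limit, because $\xi^j$ is always paired with a strongly convergent sequence. Thus $a$ is safe.

Let $U_i$ be the set of unit vectors of $W$ that are not safe for $g_i$. It is open in the sphere, and it contains no antipodal pair by Lemma 4. By Lemma 2, the sets $U_1,\dots,U_r$ do not cover the sphere. □

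**Theorem 1.** *For every $N$-round method there are a frame and valid answers on $C=\Psi(K)$ such that the output $\hat u$ lies either outside $C$ or in $\Psi(K_N)$.*

**Proof.** Choose $a_0,b_0$ arbitrarily. Suppose that the frame vectors of index less than $n$ have been chosen and that $n-1$ rounds have been answered. Let $\Xi$ be the finite set of vectors $\xi$ returned so far. The method now submits $g_1,\dots,g_r$, and we may assume $r\ge1$.

Choose a unit vector $b_n\in Y_n\cap\Xi^\perp$ and an $r$-dimensional subspace $W\subset X_n\cap\Xi^\perp$. In the finite-dimensional case this is possible because $|\Xi|+r\le mN$. By Lemma 5, choose $a_n\in W$ safe for every $g_i$, and return the answers that witness its safety.

After round $N$ the output $\hat u$ is determined. Choose the remaining frame vectors orthogonal to $\hat u$ and to every returned $\xi$. In finite dimension this imposes at most $mN+1$ linear conditions on each vector.

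We check that an answer $(v,\xi)$ given in round $n$ is valid on the whole of $C$. For $t\in K$,

$$\Psi(t)=\Psi(t^{[n]})+t_{n+1}a_n+\sum_{k>n}\big[(t_k+t_{k+1})a_k+t_kb_k\big].$$

The last sum is orthogonal to $\xi$ by construction. Hence

$$\langle\xi,\Psi(t)-v\rangle=\langle\xi,\Psi(t^{[n]})-v\rangle+t_{n+1}\langle\xi,a_n\rangle\ge0.$$

Finally, if $\hat u=\Psi(s)\in C$, then $s_k=\langle\hat u,b_k\rangle=0$ for all $k>N$. □

The method knows the operator, so one operator has to serve all frames. The next lemma provides it.

**Lemma 6.** *Let $F:K\to\mathbb R^M$ satisfy, for all $s,t\in K$ and $1\le k\le M$,*

$$\|F(s)-F(t)\|\le\sqrt2\,\|s-t\|,\qquad|F_k(s)|\le2s_{k-1}.\tag{6}$$

*Then there is a $2$-Lipschitz operator $G:\mathbb E\to\mathbb E$ such that, for every frame,*

$$f_G(\Psi(s),\Psi(t))=\langle F(s),t-s\rangle\quad\forall\,s,t\in K.\tag{7}$$

**Proof.** For each frame and each $s\in K$, associate with $u=\Psi(s)$ the vector

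$$z=\sum_{k=0}^{M-1}F_{k+1}(s)(a_k-b_k).$$

Let $(u',z')$ come from a second frame and a point $s'\in K$. Put $\eta_k=\|a_k-a_k'\|^2+\|b_k-b_k'\|^2$. For unit vectors $a,a'$ and real numbers $\alpha,\alpha'$,

$$\|\alpha a-\alpha'a'\|^2=(\alpha-\alpha')^2+\alpha\alpha'\|a-a'\|^2.$$

We apply this identity in each $X_k$ and $Y_k$. Since $s,s'\ge0$, it gives

$$\begin{aligned}\|u-u'\|^2&\ge\|s-s'\|^2+\sum_{k=0}^{M-1}s_ks_k'\eta_k,\\ \|z-z'\|^2&=2\|F(s)-F(s')\|^2+\sum_{k=0}^{M-1}F_{k+1}(s)F_{k+1}(s')\eta_k.\end{aligned}$$

By (6), $\|z-z'\|\le2\|u-u'\|$. Thus $G(u)=z$ is well defined and $2$-Lipschitz on the union of all the sets $\Psi(K)$. Lemma 3 extends it to $\mathbb E$. Equation (7) follows from $\langle a_k-b_k,\Psi(t)\rangle=t_{k+1}$. □

By (7), each property in Definition 1 passes from $F$ on $K$ to $G$ on $C$, and both gaps are preserved.

## 4. Lower Bounds for Different Classes of Variational Inequality Problems

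We need a pseudomonotone field that satisfies (6). We distribute one unit of mass over the indices $1,\dots,M$ in order, giving index $k$ the capacity $e^{-s_k}$. Precisely, for $s\in[0,\infty)^M$, put $S_0=0$ and

$$S_k(s)=\sum_{i=1}^ke^{-s_i},\qquad w_k(s)=\min\{1,S_k(s)\}-\min\{1,S_{k-1}(s)\},\qquad F(s)=-\frac{w(s)}{\|w(s)\|}.\tag{8}$$

The field is well defined because $w_1(s)=e^{-s_1}>0$.

**Lemma 7.** *On $[0,\infty)^M$, the field (8) is pseudomonotone and satisfies (6). If $s_M=0$, then*

$$-\langle F(s),s\rangle\le\sqrt M\ln M.\tag{9}$$

**Proof.** Let $j=j(s)$ be the least index with $S_j(s)\ge1$, and put $j=M+1$ if there is none. Then

$$w_k=e^{-s_k}\ \ (k<j),\qquad w_j=1-S_{j-1}\in(0,e^{-s_j}],\qquad w_k=0\ \ (k>j).\tag{10}$$

Formulas for the index $j$ are omitted when $j=M+1$.

*Pseudomonotonicity.* Write $w_k(s)=\beta_k(s)e^{-s_k}$ and $\sigma(s)=\sum_kw_k(s)\le1$. By (10), $\beta(s)$ has the form $(1,\dots,1,\vartheta,0,\dots,0)$ with $0<\vartheta\le1$. Any two such vectors are comparable coordinatewise. Moreover, $\sigma(s)<1$ implies $\beta(s)=\mathbf 1=(1,\dots,1)$.

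Suppose that pseudomonotonicity fails. Then there are $s,t$ with $\langle w(s),t-s\rangle\le0$ and $\langle w(t),s-t\rangle<0$. The inequality $e^{-x}\ge1-x$ gives

$$\sum_k\beta_k(s)e^{-t_k}\ge\sigma(s),\qquad\sum_k\beta_k(t)e^{-s_k}>\sigma(t).\tag{11}$$

If $\beta(t)\le\beta(s)$, the second inequality gives $\sigma(t)<\sigma(s)\le1$. Then $\beta(t)=\beta(s)=\mathbf 1$, and the first inequality reads $\sigma(t)\ge\sigma(s)$, a contradiction.

Otherwise $\beta(s)\le\beta(t)$ and $\beta(s)\ne\beta(t)$. Then $\beta(s)\ne\mathbf 1$, so $\sigma(s)=1$. The first inequality in (11) gives $\sigma(t)>1$, again a contradiction.

*The Lipschitz bound.* Consider a segment $s+\tau h$, $0\le\tau\le1$. Along it, each $S_k-1$ is analytic in $\tau$, so it either vanishes identically or has finitely many zeros. After removing finitely many points, we are left with intervals on each of which $j$ is constant. There,

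$$\dot w_k=-w_kh_k\ \ (k<j),\qquad\dot w_j=\sum_{k<j}w_kh_k,\qquad \dot w_k=0\ \ (k>j).$$

Hence $\|\dot w\|^2\le2\|w\|^2\|h\|^2$, and $\|\dot F\|\le\|\dot w\|/\|w\|\le\sqrt2\|h\|$. Since $F$ is continuous, integration proves the first part of (6).

*The coordinate bound.* We have $|F_1|\le1\le2s_0$. If $k\ge2$ and $w_k>0$, then $w_{k-1}=e^{-s_{k-1}}$ and $w_k\le1-e^{-s_{k-1}}$. Therefore

$$|F_k(s)|\le\min\{1,w_k/w_{k-1}\}\le\min\{1,e^{s_{k-1}}-1\}\le2s_{k-1}.$$

*Inequality (9).* If $s_M=0$, then $S_M\ge1$. So $w$ is a probability vector, and $\|w\|\ge M^{-1/2}$. Since $w_k\le e^{-s_k}$, the entropy bound gives

$$\langle w,s\rangle\le\sum_{w_k>0}w_k\ln(1/w_k)\le\ln M.$$

Dividing by $\|w\|$ proves (9). □

**Theorem 2.** *Let $L,R>0$ and $N\ge1$, and let Assumption 2 hold. For each statement below there is an $L$-Lipschitz operator $G:\mathbb E\to\mathbb E$ with the following property. For every $N$-round method for $f_G$, there are a compact convex set $C\subset B_R$ and valid answers on $C$ for which the statement holds.*

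(i) *$G$ is pseudomonotone on $C$, and*
$$\operatorname{Gap}(\hat u)\ge\frac{LR^2}{48\sqrt{N+1}\,\ln(N+1)}.$$

(ii) *$G$ is pseudomonotone with respect to solutions, and*
$$\operatorname{Gap}(\hat u)\ge\frac{LR^2}{88\sqrt{N+1}}.$$

(iii) *$G$ is monotone on $C$, and*
$$\operatorname{Gap}^*(\hat u)\ge\frac{LR^2}{15(N+2)}.$$

(iv) *$G$ is linear and monotone on $C$, and*
$$\operatorname{Gap}^*(\hat u)\ge\frac{LR^2}{320(N+1)^2}.$$

*In cases (i), (iii) and (iv), the problem satisfies Assumption 1.*

**Proof.** In each case we construct an $L_0$-Lipschitz operator $G_0$ and a set $K$ with $\Psi(K)\subset B_{R_0}$ for all frames. We then take

$$C=\frac R{R_0}\Psi(K),\qquad G(u)=\frac{LR}{L_0R_0}G_0\Big(\frac{R_0}Ru\Big).$$

This multiplies both gaps by $LR^2/(L_0R_0^2)$. Dilations preserve admissibility and transform answers into answers, so it suffices to treat the unscaled problem. By Theorem 1, we only have to bound the relevant gap at $\Psi(s)$ for $s\in K_N$.

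In cases (i)–(iii) we take $M=N+1$, so $s_M=0$ on $K_N$. The operator $G_0$ comes from Lemma 6, and $L_0=2$.

(i) Let $\rho=2\sqrt M\ln M$ and $K=\{s\ge0:\|s\|\le\rho\}$, and use the field (8). The point $t=-\rho F(s)$ belongs to $K$. By (7) and (9),

$$\operatorname{Gap}(\Psi(s))\ge\langle F(s),s-t\rangle\ge\rho-\sqrt M\ln M=\rho/2.$$

Since $\rho^2>3$, Equation (4) allows $R_0^2=6\rho^2$. The scaled gap is at least $LR^2/(24\rho)$.

(ii) Let $K=\{s\ge0:\|s\|\le2\sqrt M\}$ and

$$F_k(s)=-\min\{s_{k-1},\max\{1-s_k,0\}\}.$$

We have $|F_k(s)|\le s_{k-1}$ and $|F_k(s)-F_k(t)|^2\le|s_{k-1}-t_{k-1}|^2+|s_k-t_k|^2$, so (6) holds.

If $F_k(s)\ne0$, then $s_k<1$. Thus $-\langle F(s),s\rangle\le\sqrt M\|F(s)\|$. Testing with $t=-2\sqrt M\,F(s)/\|F(s)\|$ when $F(s)\neq0$, we get

$$\operatorname{Gap}(\Psi(s))\ge\sqrt M\,\|F(s)\|\quad\forall\,s\in K.\tag{12}$$

If $\Psi(p)$ is a solution, then $F(p)=0$ by (12). Induction from $p_0=1$ gives $p_k\ge1$ for $1\le k\le M$. Every term of $\langle F(s),p-s\rangle$ is therefore nonpositive, which proves the required monotonicity property.

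For $s\in K_N$, the first index $k$ with $s_k\le1/2$ has $|F_k(s)|\ge1/2$. By (12), the gap is at least $\sqrt M/2$. Equation (4) allows $R_0^2=22M$, and scaling gives (ii).

(iii) Let $K=\{s:1\ge s_1\ge\dots\ge s_M\ge0\}$ and

$$F_k(s)=(s_{k+1}-s_{k-1})/\sqrt2.$$

The linear part of $F$ is skew-symmetric with norm at most $\sqrt2$, and $|F_k(s)|\le s_{k-1}$ on $K$. So $F$ is monotone and satisfies (6). Since $F(\mathbf 1)=(0,\dots,0,-1/\sqrt2)$,

$$\operatorname{Gap}^*(\Psi(s))\ge\langle F(\mathbf 1),s-\mathbf 1\rangle=1/\sqrt2\quad\forall\,s\in K_N.$$

Take $R_0^2=5N+8$ and use $2\sqrt2(5N+8)\le15(N+2)$.

(iv) Let $M=2N+1$, and define $K$ as in (iii). Put $G_0=\sum_{k=0}^M(4P_{Y_k}-P_{X_k})$, so that $L_0=4$. For every frame,

$$\langle G_0\Psi(s),\Psi(s)\rangle=\sum_{k=0}^M\big[4s_k^2-(s_k+s_{k+1})^2\big]=2+\sum_{k=0}^M(s_k-s_{k+1})^2.$$

This function of $s$ is convex, so the self-adjoint operator $G_0$ is monotone on $\Psi(K)$.

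For $s\in K_N$, the last sum is at least $1/(N+1)$ by the Cauchy–Schwarz inequality. At $t_k=1-k/(M+1)$ it equals $1/(2N+2)$. With $u=\Psi(s)$, $v=\Psi(t)$ and $y=(u+v)/2$,

$$\operatorname{Gap}^*(u)\ge\langle G_0y,u-y\rangle=\tfrac14\big(\langle G_0u,u\rangle-\langle G_0v,v\rangle\big)\ge\frac1{8(N+1)}.$$

Equation (4) allows $R_0^2=10(N+1)$, which gives (iv). □

Half-space iterates need not be feasible, so we also give a bound for arbitrary points.

**Corollary 1.** *Let $N\ge2$, and let $G$ be the operator of Theorem 2(i). For every $(N-1)$-round method obeying Assumption 2, there are a set $C$ satisfying Assumption 1 with $f=f_G$ and valid answers such that the output $x\in\mathbb E$ satisfies*

$$\big\|x-P_C\big(x-L^{-1}G(x)\big)\big\|\ge\frac R{192\sqrt{N+1}\,\ln(N+1)}.$$

**Proof.** Use one more round to compute and output $v=P_C(x-L^{-1}G(x))$. For $y\in C$, the projection inequality gives

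$$\langle G(v),v-y\rangle\le\langle G(v)-G(x)+L(x-v),v-y\rangle\le4LR\|x-v\|.$$

Now apply Theorem 2(i) to this $N$-round method. □

**Remark 1.** For $f=f_G$, one iteration of Algorithm 1 in [10] accesses $C$ through a single projection. Theorem 2 and Corollary 1 therefore apply to it whenever its iterates are defined and its starting points are chosen independently of $C$. This holds for all of its inertial factors and stepsizes. We do not use the convergence theorem of [10].

## 5. Two Algorithms and Their Convergence Rates

The first algorithm is the method of [9]. It is the scheme of [10] with $\theta_n=0$, $\mu=1$ and a constant stepsize. Throughout this section, $N\ge2$.

**Algorithm 1** (Popov's subgradient extragradient method)

**Initialization:** Put $\lambda=1/(4L)$ and $u_1=v_0=P_C(0)$.

**Iterative steps:** For $n=1,\dots,N-1$, perform the following.

**Step 1:** Obtain an answer $(v_n,\xi_n)$ to the program $\min_{y\in C}\{\lambda f(v_{n-1},y)+\frac12\|y-u_n\|^2\}$.

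**Step 2:** With $E_n=\{z:\langle\xi_n,z-v_n\rangle\ge0\}\supset C$, compute
$$u_{n+1}=\arg\min_{y\in E_n}\{\lambda f(v_n,y)+\tfrac12\|y-u_n\|^2\}.$$

By $f_4$, each $f(u,\cdot)$ is finite, convex and lower semicontinuous, hence continuous. So Algorithm 1 is an $N$-round method with one subproblem per round. Put $\alpha_n=\|u_n-v_n\|$ and $\delta_n=\|u_{n+1}-v_n\|$, so that $\delta_0=0$.

**Theorem 3.** *Suppose that $C\subset B_R$, $EP(f,C)\ne\emptyset$, and $f_2$ and $f_4$ hold.*

(i) *If $f$ is monotone on $C$, the average $\bar v$ of $v_1,\dots,v_{N-1}$ satisfies $\operatorname{Gap}^*(\bar v)\le2LR^2/(N-1)$.*

(ii) *If $f$ is pseudomonotone with respect to solutions and $n\in\{1,\dots,N-1\}$ minimizes $e_n=6\alpha_n+6\delta_n+\delta_{n-1}$, then $\operatorname{Gap}(v_n)\le33LR^2/\sqrt{N-1}$.*

**Proof.** Fix $y\in C$. The optimality condition in Step 2 gives

$$\lambda f(v_n,y)\ge\lambda f(v_n,u_{n+1})+\langle u_n-u_{n+1},y-u_{n+1}\rangle.$$

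We have $\xi_n=\lambda\omega_n+v_n-u_n$ for some $\omega_n\in\partial_2f(v_{n-1},v_n)$. Since $u_{n+1}\in E_n$,

$$\lambda\big(f(v_{n-1},u_{n+1})-f(v_{n-1},v_n)\big)\ge\langle u_n-v_n,u_{n+1}-v_n\rangle.$$

Combine these inequalities with $f_2$ at $(v_{n-1},v_n,u_{n+1})$ and with $\|v_{n-1}-v_n\|^2\le2\delta_{n-1}^2+2\alpha_n^2$. Expanding the inner products, we obtain

$$-2\lambda f(v_n,y)\le\|u_n-y\|^2-\|u_{n+1}-y\|^2-\tfrac12\alpha_n^2-\tfrac34\delta_n^2+\tfrac12\delta_{n-1}^2.\tag{13}$$

Since $\|u_1-y\|\le\|y\|\le R$, summation up to any $T\le N-1$ yields

$$-2\lambda\sum_{n=1}^Tf(v_n,y)+\|u_{T+1}-y\|^2+\frac14\sum_{n=1}^T(2\alpha_n^2+\delta_n^2)\le R^2.\tag{14}$$

In case (i), convexity and monotonicity give $(N-1)f(y,\bar v)\le-\sum_nf(v_n,y)$. By (14), the right side is at most $2LR^2$.

In case (ii), take $y=p^*\in EP(f,C)$ in (14). Then $\|u_n-p^*\|\le R$ for all $n$, and $\sum_n(2\alpha_n^2+\delta_n^2)\le4R^2$. In particular, $\delta_n\le2R$, and $\|u_n-y\|\le3R$ for every $y\in C$. Returning to (13),

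$$2\lambda\operatorname{Gap}(v_n)\le6R\|u_n-u_{n+1}\|+R\delta_{n-1}\le Re_n.$$

By the Cauchy–Schwarz inequality,

$$\sum_{n=1}^{N-1}e_n\le\sum_{n=1}^{N-1}(6\alpha_n+7\delta_n)\le2R\sqrt{67(N-1)}.$$

The claim follows from $4\sqrt{67}<33$. □

For affine operators, stronger subproblems give a better rate. Let $Q$ be the self-adjoint part of the linear part of $G$, and put $H=G-Q$. The linear part of $H$ is skew-adjoint, so $H$ is monotone on $\mathbb E$. We use the acceleration of Chen, Lan and Ouyang [22], with $H$ placed inside the subproblem.

**Algorithm 2** (An accelerated method for affine operators)

**Initialization:** Put $\bar v_0=v_0=P_C(0)$ and $\tau_1=1$. For $n\ge2$, define $\tau_n\in(0,1)$ by $(1-\tau_n)/\tau_n^2=1/\tau_{n-1}^2$.

**Iterative steps:** For $n=1,\dots,N-1$, put $z_n=(1-\tau_n)\bar v_{n-1}+\tau_nv_{n-1}$.

**Step 1:** Let $v_n$ solve the variational inequality over $C$ for the strongly monotone operator $u\mapsto H(u)+Qz_n+L\tau_n(u-v_{n-1})$.

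**Step 2:** Put $\bar v_n=(1-\tau_n)\bar v_{n-1}+\tau_nv_n$.

**Theorem 4.** *If $G$ is affine, $L$-Lipschitz on $\mathbb E$ and monotone on $C\subset B_R$, then $\operatorname{Gap}^*(\bar v_{N-1})\le2LR^2/N^2$.*

**Proof.** The function $h(u)=\frac12\langle Qu,u\rangle$ is convex on $C$, and $\|Q\|\le L$. Fix $y\in C$ and put

$$\Delta(u)=h(u)-h(y)+\langle H(y),u-y\rangle.$$

For $u\in C$, convexity gives $\langle G(y),u-y\rangle\le\Delta(u)$.

The linearization of $h$ at $z_n\in C$ lies below $h$ on $C$, and $\bar v_n-z_n=\tau_n(v_n-v_{n-1})$. Hence

$$h(\bar v_n)\le(1-\tau_n)h(\bar v_{n-1})+\tau_n\big(h(y)+\langle Qz_n,v_n-y\rangle\big)+\tfrac{L\tau_n^2}2\|v_n-v_{n-1}\|^2.$$

We also have $\langle H(y),v_n-y\rangle=\langle H(v_n),v_n-y\rangle$, and Step 1 gives

$$\langle H(v_n)+Qz_n,v_n-y\rangle\le L\tau_n\langle v_{n-1}-v_n,v_n-y\rangle.$$

Together these imply

$$\Delta(\bar v_n)\le(1-\tau_n)\Delta(\bar v_{n-1})+\tfrac{L\tau_n^2}2\big(\|v_{n-1}-y\|^2-\|v_n-y\|^2\big).$$

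Dividing by $\tau_n^2$ and summing gives $\Delta(\bar v_{N-1})\le L\tau_{N-1}^2R^2/2$. Finally, $1/\tau_n\ge1/\tau_{n-1}+1/2$, so $\tau_{N-1}\le2/N$. □

## 6. Conclusions

The domain on which pseudomonotonicity is assumed decides how useful auxiliary problems can be. In our model, a Lipschitz variational inequality that is pseudomonotone on $\mathbb E$ takes one round. Under the hypotheses of [10] and in high dimension, a deterministic method needs $\Omega(\kappa^2/\ln^2\kappa)$ rounds to guarantee gap $\varepsilon$, where $\kappa=LR^2/\varepsilon$ is large. The constant-step Popov method needs $O(\kappa^2)$. For operators monotone on $C$, the number of rounds needed for dual gap $\varepsilon$ is $\Theta(\kappa)$, and it is $\Theta(\sqrt\kappa)$ for affine ones.

We have not determined whether the logarithm in Theorem 2(i) can be removed. Our lower bounds do not cover randomized methods, fixed dimension, or other forms of access to $C$.
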